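# Windows and weights in Cramér's theorem for fields decoupled from below

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerf and Petit proved Cramér's theorem for the means over cubes of a stationary field on $\mathbb Z^d$ which is asymptotically decoupled from below, locally controlled and locally convex tight. Working in separable Banach spaces, we determine which finite sets $F_n$, with $|F_n|\to\infty$, can replace the cubes for all these fields. They are exactly the van Hove sequences with $(\operatorname{diam}F_n)^d=O(|F_n|)$. Adding one distant site to each cube can destroy the weak large deviations principle. For bounded fields, we find a weaker necessary and sufficient condition.

We also give optimal bounds for the joint deviations of the means over several regions of a cube. A Riemann integrable weight on the cube yields a large deviations principle for all bounded real fields of the class if and only if it is almost everywhere a multiple of an indicator function. At level 3, the entropy need not be affine.

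## 1 Introduction

For i.i.d. random vectors, Cramér's theorem does not depend on the shape of the set over which the mean is taken. For Gibbs measures of absolutely summable interactions, the pressure converges along every van Hove sequence (cf. [EFS93]). In dimension one, the theorem extends to the path of partial sums, both in the independent case [Mog76] and under suitable mixing conditions [DZa95].

Building on Pfister's asymptotically decoupled measures [Pfi02], Cerf and Petit [CP11] obtained Cramér's theorem from a *lower* bound on joint probabilities and a control of single sites. Their theorem concerns uniform means over cubes. So do the other results known to us that assume only a lower bound ([Pet11], and [CJPS19] for $d=1$). We determine how far the windows and the weights can be changed under the hypotheses of [CP11]. The conditions obtained are necessary and sufficient, and neither of the classical extensions above survives. It also follows that upper decoupling cannot be removed from the theorem of Cuneo, Jakšić, Pillet and Shirikyan identifying the level 3 rate function [CJPS19, Theorem 2.13(3)].

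The positive statements combine Pfister's tiling with a classical idea of Fisher: complete the domain to a cube and fill the complement with small cubes ([Fis64], see also [Rue69]). The main work lies in the converse statements. Planting rare patterns at lacunary scales is a known way to destroy a large deviations principle (cf. [EFS93, A.5.2] and [BD96]). Here the principle must fail on prescribed sets while the decoupling inequality holds for every cube, every event and every exterior condition. Proposition 4.2.1 is a general construction that achieves this.

## 2 Setting

### 2.1 Fields

Let $d\ge1$ and let $X$ be a separable Banach space. A *field* is a family $(\sigma(z))_{z\in\mathbb Z^d}$ of random vectors of $X$ with a translation invariant law. For a finite set $V\subset\mathbb Z^d$, we write $\sigma_V$ for the restriction to $V$, $\mathcal F_V$ for the $\sigma$-field it generates, and
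$$S_V=\sum_{z\in V}\sigma(z),\qquad \mathfrak m_V=S_V/|V|.$$
A *box* of side $m$ is a translate of $\Lambda(m)=[0,m[^d\cap\mathbb Z^d$. Distances in $\mathbb Z^d$ refer to $|\cdot|_\infty$.

### 2.2 Decoupling and local control

We call a field *admissible* if it satisfies the following two hypotheses of [CP11].

**(ADI)** There are $g(m)=o(m)$ and $c(m)=o(m^d)$ such that, for every box $\Lambda$ of side $m$ and every finite $V$ with $\operatorname{dist}(\Lambda,V)>g(m)$,
$$\forall A\in\mathcal F_\Lambda\quad\forall B\in\mathcal F_V\qquad \mathbb P(A\cap B)\ge e^{-c(m)}\,\mathbb P(A)\,\mathbb P(B).$$

**(CTL)** For every $\gamma>0$, there is a compact convex set $K$ such that $\mathbb P(\sigma(0)\in K\mid\mathcal F_V)\ge1-\gamma$ for every finite $V\not\ni0$.

We may take $g$ integer valued. By integration over level sets, (ADI) extends to nonnegative random variables. Every bounded real field satisfies (CTL). In a Banach space, (CTL) implies the third hypothesis of [CP11], local control:

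**(CL)** There is $t_0$ such that $\mathbb P(\|\sigma(0)\|\le t_0\mid\mathcal F_V)\ge1/2$ for every finite $V\not\ni0$.

### 2.3 Windows

Let $\partial W$ be the set of sites of $W$ at distance $1$ from $\mathbb Z^d\setminus W$. A *sequence of windows* is a sequence $F=(F_n)$ of finite sets with $|F_n|\to\infty$. It is *van Hove* if $|\partial F_n|=o(|F_n|)$. We call it a *Fisher sequence* if, in addition, $(\operatorname{diam}F_n)^d=O(|F_n|)$. By analogy with Lévy's concentration function, its *concentration* is
$$\theta(F)=\lim_{K\to\infty}\liminf_{n\to\infty}\theta_n(K),\qquad \theta_n(K)=\max\Big\{\frac{|F_n\cap\Lambda|}{|F_n|}\ ;\ \Lambda\text{ a box},\ |\Lambda|\le K|F_n|\Big\}.$$

## 3 Cramér theory beyond cubes

### 3.1 Entropy and pressure

The lower entropy and lower pressure of random vectors $Y_n$, at speed $v_n\to\infty$, are
$$\underline s(x)=\inf_{\delta>0}\liminf_{n}\frac1{v_n}\log\mathbb P(\|Y_n-x\|<\delta),\qquad \underline p(\lambda)=\liminf_n\frac1{v_n}\log\mathbb E\,e^{v_n\langle\lambda|Y_n\rangle}.$$
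Upper limits define $\overline s$ and $\overline p$. If $\underline s=\overline s$, the weak large deviations principle (LDP) holds [DZe98, Theorem 4.1.11]. In finite dimension the converse is true, since closed balls are compact. Chebyshev's inequality gives
$$\underline s(x)\le\underline p(\lambda)-\langle\lambda|x\rangle,\qquad \overline s(x)\le\overline p(\lambda)-\langle\lambda|x\rangle.\tag{1}$$
The subscript $F$ refers to $Y_n=\mathfrak m_{F_n}$ and $v_n=|F_n|$.

**Theorem 3.1.1** ([CP11, Théorème 3.2.1]). *For an admissible field and $F_n=\Lambda(n)$, the two pressures have a common value $p$, the two entropies have a common value $s$, and*
$$s(x)=\inf_{\lambda\in X^*}\big(p(\lambda)-\langle\lambda|x\rangle\big).$$

From now on, $s$ and $p$ denote these two functions. By (CL), $p>-\infty$. We say that *Cramér's theorem holds along $F$* if $\underline s_F=\overline s_F=s$ and $\underline p_F=\overline p_F=p$. For a law $\rho$ on $\mathbb R$, we write $p_\rho$ and $s_\rho$ for the pressure and entropy of the i.i.d. field with marginal $\rho$.

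### 3.2 Statement of the main results

**Theorem 3.2.1 (Windows).** *Let $F$ be a sequence of windows.*

- *If $F$ is a Fisher sequence, Cramér's theorem holds along $F$ for every admissible field.*
- *If $F$ is van Hove but not Fisher, there is an admissible integer valued field for which $(\mathfrak m_{F_n})$ satisfies no weak LDP at speed $|F_n|$, and $\underline p_F\ne\overline p_F$.*
- *If $F$ is not van Hove, there is a bounded real admissible field with $\overline s_F\ne s$.*

**Theorem 3.2.2 (Bounded fields).** *Let $F$ be a van Hove sequence and $\theta=\theta(F)$.*

- *For every bounded admissible field, with $p_\infty(\lambda)=\operatorname{ess\,sup}\langle\lambda|\sigma(0)\rangle$,*
$$p\le\underline p_F\le\overline p_F\le\theta p+(1-\theta)p_\infty.$$
- *For every $\varepsilon>0$, there is an admissible $\{0,1\}$-valued field with $g=0$ and the following two properties. For every box $V$, and for $V=F_n$ for infinitely many $n$,*
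$$\forall a\in\{0,1\}^V\qquad e^{-\varepsilon|V|}\le2^{|V|}\,\mathbb P(\sigma_V=a)\le e^{\varepsilon|V|}.$$
*Along a second subsequence, $\mathbb P(\mathfrak m_{F_n}=1)\ge2^{-\theta|F_n|}e^{-\varepsilon|F_n|}$.*
- *Cramér's theorem holds along $F$ for every bounded admissible field if and only if $\theta=1$.*

Now let $(A_i)_{i\in I}$ be finitely many disjoint Jordan measurable subsets of $[0,1[^d$, with positive volumes $|A_i|$. Put $A_i^n=nA_i\cap\mathbb Z^d$. The subscript $A$ refers to $Y_n=(\mathfrak m_{A_i^n})_{i\in I}$ and $v_n=n^d$. For $x\in X^I$ and $\emptyset\ne J\subset I$, let $A_J=\bigcup_{i\in J}A_i$ and $x_J=\sum_{i\in J}|A_i|x_i/|A_J|$. Define
$$s_{\min}(x)=\sum_{i\in I}|A_i|\,s(x_i),\qquad s_{\max}(x)=\min_{\emptyset\ne J\subset I}|A_J|\,s(x_J).$$

**Theorem 3.2.3 (Several windows).**

- *Every admissible field satisfies $s_{\min}\le\underline s_A\le\overline s_A\le s_{\max}$.*
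- *Let $\rho$ be a law with finite support $E\subset\mathbb R$, let $x\in E^I$ and let $\varepsilon>0$. There is an admissible $E$-valued field, with $g=0$ and $|p-p_\rho|\le\varepsilon$ on $\mathbb R$, such that both*
$$\underline s_A(x)\le s_{\min}(x)+\varepsilon\qquad\text{and}\qquad\overline s_A(x)\ge s_{\max}(x)-\varepsilon.$$

**Theorem 3.2.4 (Weights).** *Let $\varphi:[0,1[^d\to\mathbb R$ be Riemann integrable. The weighted means*
$$n^{-d}\sum_{z\in\Lambda(n)}\varphi(z/n)\,\sigma(z)$$
*satisfy an LDP at speed $n^d$ for every bounded real admissible field if and only if $\varphi$ is almost everywhere equal to a multiple of an indicator function.*

### 3.3 Examples

Let $F_n$ be $\Lambda(n)$ together with one site $z_n$, where $|z_n|_\infty/n\to\infty$. Then $\theta=1$, but $F$ is not Fisher. The extra site is harmless for bounded fields, and it destroys the weak LDP for some unbounded admissible field.

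For two boxes of side $n$ at distance $\gg n$, we have $\theta=1/2$. For rectangles whose sides and aspect ratio tend to infinity, however slowly, $\theta=0$. For $\{0,1\}$-valued fields, Theorem 3.2.2 and (1) give $\overline s_F(1)\le\theta s(1)$, with $0\cdot\infty=0$. The second point of that theorem shows that the factor $\theta$ is optimal for every van Hove sequence.

In Theorem 3.2.3, take the two halves of the cube, the fair coin, and $x=(0,1)$. The lower and upper entropies are then close to $-\log2$ and $-\frac12\log2$ respectively. For $d=1$, the contraction principle shows that the rescaled path of partial sums satisfies no LDP in the uniform topology.

**Remark:** The theorems concern the whole class of admissible fields. We claim no rate for $c(m)/m^d\to0$ in the counterexamples.

## 4 Back to the hypotheses

### 4.1 Filling a finite set

**Proposition 4.1.1.** *Let $\sigma$ be admissible. Below, $V$ and $W$ are arbitrary disjoint finite sets, and $C$ does not depend on them.*

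- *If $\lambda\in X^*$ and $\beta<p(\lambda)$, there is $C$ such that*
$$\log\mathbb E\,e^{\langle\lambda|S_{V\cup W}\rangle}\ge\log\mathbb E\,e^{\langle\lambda|S_V\rangle}+\beta|W|-C|\partial W|.$$
- *If $x\in X$, $\delta>0$ and $\beta<s(x)$, there is $C$ such that, for all $B\in\mathcal F_V$,*
$$\mathbb P\big(B\cap\{\|S_W-|W|x\|\le\delta|W|+C|\partial W|\}\big)\ge\mathbb P(B)\,e^{\beta|W|-C|\partial W|}.$$

**Proof:** Fix $m$ and tile $\mathbb Z^d$ by boxes of side $L=m+2g(m)$. In each tile contained in $W$, take the concentric box of side $m$. These boxes $Q_1,\dots,Q_N$ are at distance more than $g(m)$ from each other and from $V$. Let $R=W\setminus\bigcup Q_i$. A tile which meets both $W$ and its complement contains a site of $\partial W$, so
$$|R|\le\delta_m|W|+L^d|\partial W|,\qquad \delta_m=1-(m/L)^d\xrightarrow[m\to\infty]{}0.$$
Let $Z\ge0$ be $\mathcal F_V$-measurable and let $h\ge0$ be measurable on $X$. Applying (CL) to each site of $R$, then (ADI) to each box, we get
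$$\mathbb E\Big(Z\prod_{i}h(\mathfrak m_{Q_i})\prod_{z\in R}1_{\|\sigma(z)\|\le t_0}\Big)\ge2^{-|R|}\,\mathbb E(Z)\,\big(e^{-c(m)}\,\mathbb E\,h(\mathfrak m_{\Lambda(m)})\big)^N.$$

For the first point, take $Z=e^{\langle\lambda|S_V\rangle}$, $h=e^{m^d\lambda}$ and $\beta<\beta'<p(\lambda)$. For large $m$, the last parenthesis is at least $e^{\beta'm^d}$. Hence
$$\log\mathbb E\,e^{\langle\lambda|S_{V\cup W}\rangle}\ge\log\mathbb E(Z)+\beta'|W|-\big(|\beta'|+\log2+t_0\|\lambda\|\big)|R|.$$
It remains to fix $m$ with $\delta_m$ small enough.

For the second point, argue in the same way with $Z=1_B$, with $\beta<\beta'<s(x)$, and with $h$ the indicator of the ball of centre $x$ and radius $\delta/2$. On the event considered, $\|S_W-|W|x\|\le\delta|W|/2+(t_0+\|x\|)|R|$. ∎

### 4.2 Superposition of layers

In the rest of Section 4, $E\subset\mathbb R$ is at most countable and $\rho$ is a probability on $E$ charging every point. A *pattern* is an element of $E^P$, with $P\subset\mathbb Z^d$ finite and nonempty.

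A *layer* is a stationary, finitely dependent family $(\tau(z))_{z\in\mathbb Z^d}$ with values in $E\cup\{*\}$. The symbol $*$ marks a transparent site. Finite dependence means that restrictions to sets at distance greater than some fixed range are independent. For nonnegative functions $h=(h_z)_{z\in V}$ on $E$, put
$$\Gamma_\tau(V,h)=\mathbb E\prod_{z\in V,\ \tau(z)\ne*}\max\big(1,h_z(\tau(z))\big).$$
We write $\Gamma_\tau(V)$ when $h_z=1/\rho$ for all $z$. If $\int h_z\,d\rho\le1$ for all $z$, then $\Gamma_\tau(V,h)\le\Gamma_\tau(V)$.

A layer has *parameters* $(\varepsilon,b)$ if it satisfies the following conditions.

**(L1)** For every finite $V$, $\mathbb P(\tau\equiv*\text{ on }V)\ge e^{-\varepsilon|V|}$.

**(L2)** For every box $\Lambda$ of side at most $b$, $\Gamma_\tau(\Lambda)\le e^{\varepsilon|\Lambda|}$.

**(L3)** For every box $\Lambda$ of side $m\ge b$ and every finite $V$ with $\operatorname{dist}(\Lambda,V)>\varepsilon m$, the law of $(\tau_\Lambda,\tau_V)$ is at least $e^{-\varepsilon|\Lambda|}$ times the product of its two marginals.

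Thus the layer is negligible in small boxes and decoupled in large ones.

Fix $\varepsilon\in\,]0,1]$ and put $\varepsilon_k=2^{-k}\varepsilon$ for $k\ge0$. Take the following independent objects:

- an i.i.d. field $\xi$ with marginal $\rho$;
- for each $k\ge1$, a layer $\tau_k$ with parameters $(\varepsilon_k,b_k)$, where $(b_k)$ is increasing and $b_k\ge4^k$;
- for each $k\ge0$, *erasers of rank $k$*: every box of side $2^k$ is one, independently, with probability $\eta_k=2^{-kd}\varepsilon_k/4$.

Let $j(z)$ be the least $j\ge1$ with $\tau_j(z)\ne*$. If $j(z)$ exists and $z$ lies in no eraser of rank less than $j(z)$, put $\sigma(z)=\tau_{j(z)}(z)$. Otherwise put $\sigma(z)=\xi(z)$. We call $\sigma$ the *superposition* of the layers.

**Proposition 4.2.1.** *The superposition satisfies (ADI), with $g=0$ if $E$ is finite. For all finite $V$, $a\in E^V$, $k\ge1$, $z\notin V$ and $u\in E$,*
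$$\mathbb P(\sigma_V=a)\ge e^{-\varepsilon|V|}\rho^{\otimes V}(a),\qquad \mathbb P(\sigma_V=a)\ge e^{-2\varepsilon|V|}\,\mathbb P\big((\tau_k)_V=a\big),\tag{2}$$
$$\mathbb P(\sigma(z)=u\mid\mathcal F_V)\ge\varepsilon\rho(u)/4.\tag{3}$$
*If $h_z\ge0$ and $\int h_z\,d\rho\le1$ for all $z\in V$, then*
$$\mathbb E\prod_{z\in V}h_z(\sigma(z))\le\prod_{k\ge1}\Gamma_{\tau_k}(V,h).\tag{4}$$

**Proof:** By (L1), all the layers are transparent on $V$ with probability at least $e^{-\varepsilon|V|}$. This gives the first part of (2). No eraser meets $V$ with probability at least
$$\prod_{k\ge0}(1-\eta_k)^{2^{kd}|V|}\ge e^{-\varepsilon|V|}.$$
Requiring also that the layers $j<k$ be transparent on $V$ gives the second part.

The event that $\{z\}$ is an eraser and $\xi(z)=u$ is independent of $\mathcal F_V$, whence (3). For (4), integrate first over $\xi$. A site which displays $\xi$ contributes at most $1$, and any other site contributes $h_z(\tau_{j(z)}(z))$. Then use the independence of the layers.

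We turn to (ADI). Let $\Lambda$ be a box of side $m$, and define $k=k(m)$ by $b_k\le m<b_{k+1}$, with $b_0=1$. Then $2^k\le\sqrt m$ and $k(m)\to\infty$. Let $R_j$ be the range of dependence of $\tau_j$. For $1\le j\le k$, put
$$g_j(m)=\min(R_j,\varepsilon_jm),\qquad c_j(m)=\varepsilon_jm^d\,1_{\varepsilon_jm<R_j}.$$
By (L3) or by finite dependence, $\tau_j$ satisfies the decoupling inequality on $\Lambda$ with gap $g_j(m)$ and cost $c_j(m)$. Since $\sum\varepsilon_j<\infty$,
$$g(m):=\max\big(2^k,\max_{j\le k}g_j(m)\big)=o(m),\qquad\sum_{j\le k}c_j(m)=o(m^d).$$
Let $\sigma^k$ be the superposition of the first $k$ layers only, with $\sigma^0=\xi$. It involves only the erasers of rank less than $k$. Let $\operatorname{dist}(\Lambda,V)>g(m)$, $a\in E^\Lambda$ and $a'\in E^V$. We prove three inequalities.

First, cover $\Lambda$ by $N=\lceil m2^{-k}\rceil^d$ boxes of side $2^k$ contained in $\Lambda$. The event that they are all erasers is independent of $(\sigma^k_\Lambda,\sigma_V)$, and it forces $\sigma_\Lambda=\sigma^k_\Lambda$. Therefore
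$$\mathbb P(\sigma_\Lambda=a,\ \sigma_V=a')\ge\eta_k^N\,\mathbb P(\sigma^k_\Lambda=a,\ \sigma_V=a').$$

Second, no eraser of rank less than $k$ meets both $\Lambda$ and $V$. The only dependence between the variables defining $\sigma^k_\Lambda$ and those defining $\sigma_V$ thus lies within the pairs $((\tau_j)_\Lambda,(\tau_j)_V)$, $j\le k$. These pairs are independent of each other, so
$$\mathbb P(\sigma^k_\Lambda=a,\ \sigma_V=a')\ge e^{-\sum_{j\le k}c_j(m)}\,\mathbb P(\sigma^k_\Lambda=a)\,\mathbb P(\sigma_V=a').$$

Third, condition on all the layers and erasers. The conditional laws of $\sigma_\Lambda$ and $\sigma^k_\Lambda$ are product measures. The former is obtained from the latter by replacing $\rho$, at some sites $z$, by the Dirac mass at $u=\tau_j(z)$ with $j>k$. This mass is at most $\rho/\rho(u)$. The conditional law of $\sigma^k_\Lambda$ does not depend on the layers $j>k$. Taking expectations and using (L2), we obtain
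$$\mathbb P(\sigma_\Lambda=a)\le\mathbb P(\sigma^k_\Lambda=a)\prod_{j>k}\Gamma_{\tau_j}(\Lambda)\le e^{\varepsilon_km^d}\,\mathbb P(\sigma^k_\Lambda=a).$$

Together, these inequalities give (ADI) with
$$c(m)=N\log(1/\eta_k)+\sum_{j\le k}c_j(m)+\varepsilon_km^d=o(m^d).$$

Finally, suppose that $E$ is finite and that $V$ is merely disjoint from $\Lambda$. Only $o(m^d)$ sites of $V$ lie within distance $g(m)$ of $\Lambda$. Apply the inequality just proved to the other sites of $V$. Then prescribe the values at the nearby sites one at a time, using (3). This adds $o(m^d)$ to $c(m)$ and gives $g=0$. ∎

### 4.3 Sparse layers

The first kind of layer plants a spread out pattern for the price of its most expensive local piece. For $a\in E^P$ and $U\subset\mathbb Z^d$, put
$$\iota(U)=\sum_{z\in P\cap U}\log\frac1{\rho(a(z))}.$$

**Lemma 4.3.1.** *Let $\varepsilon\in\,]0,1]$ and let $r\ge1$ be an integer. Suppose that $2^d\iota(P)\le\varepsilon r^d$, and that $\iota(\Lambda)\le\kappa$ for every box $\Lambda$ of side $r$. Put $N=(2r)^d+|P|^2$. There is a layer $\tau$, with parameters $(\varepsilon,b)$ for all large $b$, such that*
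$$\mathbb P(\tau_P=a)\ge\varepsilon e^{-\kappa}/(4N).$$
*Moreover, $\Gamma_\tau(V)\le e^{\varepsilon|V|}$ whenever $V$ lies in a box of side $r$ or satisfies $|V+\Lambda(r)|\le2^d|V|$.*

**Proof:** Each site is a *candidate*, independently, with probability $q=\varepsilon e^{-\kappa}/(2N)$. As in Matérn's hard-core process [Mat60], a *centre* is a candidate with no other candidate at distance less than $r$. Put $\tau(z)=a(z-y)$, where $y$ is the lexicographically first centre with $z\in y+P$. Put $\tau(z)=*$ if there is no such centre. This defines a layer.

We have $\tau_P=a$ as soon as $0$ is the only candidate in $]-r,r[^d\,\cup\,(P-P)$. This has probability at least $q(1-q)^N\ge q/2$. The set $V-P$ contains no candidate with probability at least $(1-q)^{|P||V|}\ge e^{-\varepsilon|V|}$, which gives (L1).

If $V$ lies in a box of side $r$, each candidate in $V-P$ contributes a factor at most $e^\kappa$. Hence
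$$\Gamma_\tau(V)\le(1+qe^\kappa)^{|P||V|}\le e^{\varepsilon|V|}.$$

Suppose instead that $|V+\Lambda(r)|\le2^d|V|$, and fix $z\in P$. As $y$ runs over the centres with $y+z\in V$, the boxes $y+z+\Lambda(r)$ are disjoint subsets of $V+\Lambda(r)$. There are therefore at most $2^d|V|/r^d$ such centres. Summing over $z\in P$ gives $\log\Gamma_\tau(V)\le2^d|V|\,\iota(P)/r^d\le\varepsilon|V|$.

Every box falls in one of the two cases, so (L2) holds for all $b$. Condition (L3) holds once $\varepsilon b$ exceeds the range of dependence. ∎

### 4.4 Breakable layers

The second kind of layer plants a pattern which may fill a whole box. To preserve decoupling, we let its pieces appear separately.

**Lemma 4.4.1.** *Let $E$ be finite, $\kappa>0$ and $\varepsilon\in\,]0,1]$. For all large $M$ and every pattern $a\in E^P$ with $P\subset\Lambda(M)$, there is a layer $\tau$ with parameters $(\varepsilon,\lceil M^{3/4}\rceil)$ such that*
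$$\mathbb P(\tau_P=a)\ge e^{-(\kappa+\varepsilon)M^d}.$$
*Moreover, $\Gamma_\tau(V,h)\le e^{\varepsilon|V|}$ whenever*
$$\forall y\in\mathbb Z^d\qquad\prod_{z\in V\cap(y+P)}\max\big(1,h_z(a(z-y))\big)\le e^{\kappa M^d}.\tag{5}$$

**Proof:** Let $\ell=\lceil\sqrt M\rceil$ and $b=\lceil M^{3/4}\rceil$. A grid of mesh $\ell$ cuts $P$ into at most $\ell^d$ *cells*. Each copy $y+P$ is *selected* with probability $q=e^{-\kappa M^d}$. Each cell of each copy is *active* with probability $\eta=M^{-2d}$. All these choices are independent. A cell is *lit* if it is active and its copy is selected.

Put $\tau(z)=a(z-y)$, where $y$ is lexicographically first such that $z$ lies in a lit cell of $y+P$. Put $\tau(z)=*$ if there is no such $y$. This defines a layer.

Let $\delta=\ell^d\eta$, so that $M^d\delta\to0$. A given copy has a lit cell with probability at most $q\delta$, and at most $M^d|V|$ copies meet $V$. This gives (L1) for large $M$. Under (5), it also gives
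$$\Gamma_\tau(V,h)\le\big(1+q\delta e^{\kappa M^d}\big)^{M^d|V|}=(1+\delta)^{M^d|V|}\le e^{\varepsilon|V|}.$$
Since $b^d=o(M^d)$, condition (5) holds for $h_z=1/\rho$ when $|V|\le b^d$. This proves (L2).

We have $\tau_P=a$ if all the cells of $P$ are lit and no other copy meeting $P$ has a lit cell. This has probability at least
$$q\,\eta^{\ell^d}(1-\delta)^{(2M)^d}=e^{-\kappa M^d-o(M^d)}.$$

Let $\Lambda$ and $V$ be as in (L3). For large $M$ we have $\varepsilon b\ge\ell$, so no cell meets both sets. Fix a copy, and let $U$ and $U'$ be the sets of its lit cells meeting $\Lambda$ and $V$ respectively. We claim that
$$\mathbb P(U=u,\ U'=u')\ge(1-\delta)\,\mathbb P(U=u)\,\mathbb P(U'=u').$$
Given whether the copy is selected, $U$ and $U'$ are independent, and each is empty with probability at least $1-\delta$. This proves the claim if $u$ or $u'$ is empty. Otherwise, the left side equals $\mathbb P(U=u)\,\mathbb P(U'=u')/q$, and the claim follows too.

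The copies are independent, and $U$ is always empty for those which do not meet $\Lambda$. Multiplying over the others, we obtain the factor $(1-\delta)^{M^d|\Lambda|}\ge e^{-\varepsilon|\Lambda|}$ required in (L3). ∎

## 5 Proof of the main results

### 5.1 Bounds valid for all admissible fields

Let $F$ be van Hove. Proposition 4.1.1 with $V=\emptyset$ and $W=F_n$ gives $\underline p_F\ge p$ and $\underline s_F\ge s$. If moreover $\overline p_F\le p$, then (1) and Theorem 3.1.1 give $\overline s_F\le s$, so Cramér's theorem holds along $F$.

Let $p(\lambda)<\infty$, and let $\Lambda_n$ be boxes with $|\Lambda_n|\to\infty$ and $|\Lambda_n|\le K|F_n|$. The set $W_n=\Lambda_n\setminus F_n$ satisfies
$$|\partial W_n|\le|\partial\Lambda_n|+3^d|\partial F_n|=o(|F_n|).$$
For $\beta<p(\lambda)$, Proposition 4.1.1 and Theorem 3.1.1 give
$$\log\mathbb E\,e^{\langle\lambda|S_{F_n\cap\Lambda_n}\rangle}\le p(\lambda)|\Lambda_n|-\beta|W_n|+o(|F_n|).$$
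Since $|W_n|\le K|F_n|$, we may let $\beta$ increase to $p(\lambda)$. We obtain
$$\log\mathbb E\,e^{\langle\lambda|S_{F_n\cap\Lambda_n}\rangle}\le p(\lambda)\,|F_n\cap\Lambda_n|+o(|F_n|).\tag{6}$$

If $F$ is Fisher, we can choose $\Lambda_n\supset F_n$. This proves the first point of Theorem 3.2.1.

If the field is bounded, choose $\Lambda_n$ achieving $\theta_n(K)$, with the largest permitted side. Bounding the contribution of each site of $F_n\setminus\Lambda_n$ by $p_\infty(\lambda)$, we deduce from (6) that
$$|F_n|^{-1}\log\mathbb E\,e^{\langle\lambda|S_{F_n}\rangle}\le\theta_n(K)\,p(\lambda)+(1-\theta_n(K))\,p_\infty(\lambda)+o(1).$$
Since $p\le p_\infty$, letting $n$ and then $K$ tend to infinity proves the first point of Theorem 3.2.2. The sufficiency of $\theta=1$ follows.

For Theorem 3.2.3, Jordan measurability implies that $(nA_J\cap\mathbb Z^d)_n$ is a Fisher sequence, with cardinality equivalent to $|A_J|n^d$. When $Y_n$ is near $x$, the mean over this set is near $x_J$. Hence $\overline s_A(x)\le|A_J|s(x_J)$ for every $J$. For the bound $\underline s_A\ge s_{\min}$, order $I$ and apply the second point of Proposition 4.1.1 successively to $W=A_i^n$, with $V=\bigcup_{j<i}A_j^n$.

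### 5.2 Counterexamples for one window

Suppose first that $F$ is not van Hove. For some coordinate vector $e$, the ratio $N_n/|F_n|\le2$, where $N_n=|F_n\triangle(F_n+e)|$, has a limit point $x>0$. Let $\sigma(z)=\xi(z+e)-\xi(z)$, with $\xi$ a field of independent fair signs. This field is bounded and finitely dependent, and $s(x)=-\infty$. On the other hand, $\mathbb P(S_{F_n}=N_n)=2^{-N_n}$, so $\overline s_F(x)>-\infty$. This is the third point of Theorem 3.2.1.

Now let $F$ be van Hove. The two remaining constructions follow the same scheme. For each $k$, we shall check that Lemma 4.3.1 applies with $\varepsilon_k$ to a pattern carried by a subset of $F_n$, for infinitely many $n$. For fixed $k$, the quantity $r^d$ will be of order $|F_n|$.

We then choose $n_1,n_1',n_2,n_2',\dots$ successively, each as large as needed. The layer $\tau_k$ is built from $F_{n_k}$, with radius $r_k>r_{k-1}$. We require that
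$$|F_{n_k'}+\Lambda(r_k)|\le2^d|F_{n_k'}|\qquad\text{and}\qquad r_{k+1}>\operatorname{diam}F_{n_k'}.$$
The first requirement can be met because $F$ is van Hove.

Let $\sigma$ be the superposition. Apply (4) with $h_z=1_{\{a(z)\}}/\rho(a(z))$, and bound each factor by Lemma 4.3.1. If $V$ is a box or one of the sets $F_{n_k'}$, we get
$$\forall a\in E^V\qquad\mathbb P(\sigma_V=a)\le e^{\varepsilon|V|}\rho^{\otimes V}(a).\tag{7}$$

**End of the proof of Theorem 3.2.2:** Let $\rho$ be the fair coin and $\varepsilon\le1$. Take the pattern equal to $1$ on $P=F_n$. Let $r$ be the least integer with $\varepsilon_kr^d\ge2^d|F_n|$. Then $r^d\le K|F_n|$, with $K=4^d/\varepsilon_k$.

For infinitely many $n$ we have $\theta_n(K)\le\theta+\varepsilon$. For these $n$, Lemma 4.3.1 applies with $\kappa=(\theta+\varepsilon)|F_n|\log2$, and $\log N=o(|F_n|)$. If $n_k$ is large enough, (2) gives
$$\mathbb P(\mathfrak m_{F_{n_k}}=1)\ge2^{-\theta|F_{n_k}|}e^{-4\varepsilon|F_{n_k}|}.$$
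With (2) and (7), this proves the second point, after dividing $\varepsilon$ by $4$.

For this field, $\overline s_F(1)\ge-\theta\log2-\varepsilon$. Also $\underline p_F\le p_\rho+\varepsilon$, so $\underline s_F(1)\le-\log2+\varepsilon$ by (1). If $\theta<1$ and $\varepsilon$ is small, the two entropies differ. ∎

**End of the proof of Theorem 3.2.1:** Suppose that $(\operatorname{diam}F_n)^d/|F_n|$ is unbounded. Take $\varepsilon=1$, $E=\{0,1,2,\dots\}$ and $\rho(u)=(1-e^{-1})e^{-u}$. Let $P$ consist of two sites of $F_n$ at maximal distance, and let $a=14|F_n|$ at both.

Put $\kappa=14|F_n|+1$, and let $r$ be the least integer with $\varepsilon_kr^d\ge2^{d+1}\kappa$. For infinitely many $n$ we have $r\le\operatorname{diam}F_n$. A box of side $r$ then contains at most one site of $P$, and Lemma 4.3.1 applies.

Before superposing, we thin the layers. Independently at each site, $\tau_k(z)$ is kept with probability $\varepsilon_k$ and is replaced by $*$ otherwise. The conclusions of the lemma persist, except that $\mathbb P((\tau_k)_P=a)$ is multiplied by $\varepsilon_k^2$.

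The variable $\xi(0)$ and the thinning coins at $0$ affect no other site. Therefore, for finite $V\not\ni0$,
$$\mathbb P(\sigma(0)>t\mid\mathcal F_V)\le\rho(]t,\infty[)+\sum_{k\,:\,14|F_{n_k}|>t}\varepsilon_k\xrightarrow[t\to\infty]{}0.$$
So (CTL) holds, and $\sigma$ is admissible.

Let $n=n_k$, chosen large enough. By (2), $\mathbb P(\sigma_P=a)\ge e^{-15|F_n|}$. Since $\rho(0)/4>e^{-2}$, inequality (3) lets us set each other site of $F_n$ to $0$ while losing a factor at most $e^{2}$. Hence
$$\mathbb P(\mathfrak m_{F_n}=28)\ge e^{-17|F_n|}.$$
It follows that $\overline s_F(28)\ge-17$ and $\overline p_F(3/4)\ge4$. On the other hand, (7) gives $\underline p_F(3/4)\le p_\rho(3/4)+1\le3$. By (1), $\underline s_F(28)\le-18$. ∎

### 5.3 Several windows and weights

Write $S_n^\varphi=\sum_{z\in\Lambda(n)}\varphi(z/n)\sigma(z)$.

**Proposition 5.3.1.** *Let $\rho$ be a law with finite support $E\subset\mathbb R$. Let $a_n\in E^{P_n}$ be patterns with $P_n\subset\Lambda(n)$. Suppose that $\kappa>0$ and that, for all large $n$,*
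$$\sup_{\lambda\in\mathbb R}\sum_{z\in P_n}\big(\lambda a_n(z)-p_\rho(\lambda)\big)^+\le\kappa n^d.\tag{8}$$
*For every $\varepsilon>0$, there is an admissible $E$-valued field with $g=0$ such that:*

- *$|p-p_\rho|\le\varepsilon$ on $\mathbb R$;*
- *$\mathbb P(\sigma_{P_n}=a_n)\ge e^{-(\kappa+\varepsilon)n^d}$ for infinitely many $n$;*
- *for every Riemann integrable $\varphi$ on $[0,1[^d$,*
$$\liminf_n n^{-d}\log\mathbb E\,e^{S_n^\varphi}\le\int p_\rho\circ\varphi+\varepsilon.$$

**Proof:** We may assume $\varepsilon\le1$. Let $\tau_k$ be given by Lemma 4.4.1 for $\varepsilon_k$ and the pattern $a_{M_k}$. We take $M_k$ large enough for that lemma and for (8), with $b_k=\lceil M_k^{3/4}\rceil\ge4^k$ and $M_{k+1}\ge M_k^2$. Let $\sigma$ be the superposition. By (2), the second point holds at $n=M_k$ with $3\varepsilon$ in place of $\varepsilon$. This is enough, since $\varepsilon$ is arbitrary.

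Let $h^\lambda(u)=e^{\lambda u-p_\rho(\lambda)}$. By (8), the choice $h_z=h^\lambda$ satisfies (5) for every layer and every $V$. So (4) gives $p\le p_\rho+\varepsilon$. The bound $p\ge p_\rho-\varepsilon$ follows from (2).

For the third point, take $n=b_{k+1}$, so that $M_k=o(n)$ as $k\to\infty$. Suppose first that $\varphi$ is constant on each cube $Q$ of a regular subdivision of $[0,1[^d$. From each set $nQ\cap\mathbb Z^d$, remove the sites within distance $M_k$ of its complement. Let $V$ be the union of what remains. Then $|\Lambda(n)\setminus V|=o(n^d)$.

For $z\in V$, put $h_z=h^{\varphi(z/n)}$. For $j\le k$, a copy of $P_{M_j}$ meets $V$ in at most one of the sets $nQ$, so (5) follows from (8). For $j>k$, we have $\Gamma_{\tau_j}(V,h)\le\Gamma_{\tau_j}(\Lambda(n))$, and (L2) applies. Thus $\Gamma_{\tau_j}(V,h)\le e^{\varepsilon_jn^d}$ for all $j$. Since the field is bounded, (4) gives
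$$n^{-d}\log\mathbb E\,e^{S_n^\varphi}\le\int p_\rho\circ\varphi+\varepsilon+o(1).$$

Replacing $\varphi$ by a Riemann integrable $\psi$ changes each side by at most $\max_{u\in E}|u|\int|\varphi-\psi|+o(1)$. The general case follows by approximation. ∎

**End of the proof of Theorem 3.2.3:** Let $a_n=x_i$ on $A_i^n$. The quantities $(\lambda x_i-p_\rho(\lambda))^+$ are bounded by $\log(1/\rho(x_i))$. The left side of (8), divided by $n^d$, therefore converges to
$$\kappa_0=\sup_\lambda\sum_{i\in I}|A_i|\big(\lambda x_i-p_\rho(\lambda)\big)^+.$$
A sum of positive parts is the maximum of the sums over subsets. Hence
$$\kappa_0=\max_{J\ne\emptyset}\ \sup_\lambda|A_J|\big(\lambda x_J-p_\rho(\lambda)\big)=-\min_{J\ne\emptyset}|A_J|\,s_\rho(x_J).$$

Apply Proposition 5.3.1 with $\kappa=\kappa_0+\varepsilon$. Its first point and Theorem 3.1.1 give $s_\rho-\varepsilon\le s\le s_\rho+\varepsilon$. Its second point gives
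$$\overline s_A(x)\ge-\kappa_0-2\varepsilon\ge s_{\max}(x)-3\varepsilon.$$
Its third point, for $\varphi=\sum\lambda_i1_{A_i}$, and Chebyshev's inequality give
$$\underline s_A(x)\le\sum_{i\in I}|A_i|\big(p_\rho(\lambda_i)-\lambda_ix_i\big)+\varepsilon.$$
Optimizing over the $\lambda_i$, we get $\underline s_A(x)\le s_{\min}(x)+2\varepsilon$. It remains to divide $\varepsilon$ by $3$. ∎

**Proof of Theorem 3.2.4:** If $\varphi=0$ almost everywhere, the weighted means tend to $0$ uniformly. Suppose next that $\varphi\in\{0,t\}$ almost everywhere, with $t\ne0$ and $\int|\varphi|>0$. Then $\varphi\in\{0,t\}$ at every point of continuity, so $A=\{\varphi/t>1/2\}$ is Jordan measurable. For a bounded field,
$$n^{-d}S_n^\varphi-t|A|\,\mathfrak m_{nA\cap\mathbb Z^d}\to0$$
uniformly. The LDP follows from Theorem 3.2.1, since the means stay in a compact interval.

In all other cases,
$$\Delta:=\inf_{t\in\mathbb R}\int\min\big(\varphi^2,(\varphi-t)^2\big)>0.$$
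Indeed, the integral is positive, continuous in $t$, and constant for large $|t|$.

Let $T\ge1$ and $K=\lceil T\sup|\varphi|\rceil$. Take $E=\{-K,\dots,K\}$, $\rho(u)=e^{-u^2/2}/Z$, and $a_n(z)=\lfloor T\varphi(z/n)\rfloor$ on $\Lambda(n)$. For every $\lambda$, we have $\sum_{u\in\mathbb Z}e^{-(u-\lambda)^2/2}\le1+\sqrt{2\pi}<4$. Hence $1\le Z\le4$ and $p_\rho(\lambda)\le\lambda^2/2+\log4$.

Given $\lambda$, let $\mu$ be its projection on $[-K,K]$, and let $w\in E$ be nearest to $\mu$. Then $p_\rho(\lambda)\ge\lambda w-w^2/2-\log4$. For $u\in E$, we have $\lambda(u-w)\le\mu(u-w)$, so
$$\lambda u-p_\rho(\lambda)\le\mu u-\frac{\mu^2}2+\frac{(w-\mu)^2}2+\log4\le\mu u-\frac{\mu^2}2+2.$$
Moreover,
$$\Big(\mu u-\frac{\mu^2}2\Big)^+=\frac12\Big(u^2-\min\big(u^2,(u-\mu)^2\big)\Big).$$
This function is $K$-Lipschitz in $u$. It is also Lipschitz in $\mu$ on bounded sets, so the Riemann sums obtained with $u=T\varphi(z/n)$ converge uniformly in $\mu\in[-K,K]$. Consequently (8) holds with
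$$\kappa=\frac{T^2}2\Big(\int\varphi^2-\Delta\Big)+K+3.$$

Take the field of Proposition 5.3.1 with $\varepsilon=1$. Its second and third points give
$$\limsup_n n^{-d}\log\mathbb E\,e^{TS_n^\varphi}\ge T^2\!\int\varphi^2-K-\kappa-1=\frac{T^2}2\Big(\int\varphi^2+\Delta\Big)-2K-4,$$
$$\liminf_n n^{-d}\log\mathbb E\,e^{TS_n^\varphi}\le\frac{T^2}2\int\varphi^2+3.$$
Since $K=O(T)$, the upper and lower limits differ for large $T$. The weighted means are bounded, so Varadhan's lemma [DZe98, Theorem 4.3.1] rules out an LDP. ∎

## 6 Complement: the entropy at level 3

Let $\sigma$ be an admissible field with values in a finite set $E\subset\mathbb R$. For a local function $f$ on $E^{\mathbb Z^d}$, the field $z\mapsto f(\sigma(z+\cdot))$ is bounded and satisfies (ADI). Let $p(f)$ be its pressure at $\lambda=1$. For a translation invariant law $\nu$ on $E^{\mathbb Z^d}$, put
$$s^{(3)}(\nu)=\inf_{f\text{ local}}\Big(p(f)-\int f\,d\nu\Big).$$
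This is the entropy of the level 3 LDP (cf. [Pfi02], [CP11] and [CJPS19, Theorem 2.13]); we only use the formula. For $d=1$ and under an additional upper decoupling hypothesis, [CJPS19, Theorem 2.13(3)] shows that $-s^{(3)}$ is affine and equals the specific relative entropy. Without that hypothesis, the following weaker inequality remains, and its constants are optimal.

**Theorem 6.0.1.** *Let $0<t<1$.*

- *For every admissible field with finitely many values and all invariant laws $\nu,\nu'$,*
$$s^{(3)}\big(t\nu+(1-t)\nu'\big)\le\min\big(t\,s^{(3)}(\nu),\ (1-t)\,s^{(3)}(\nu')\big).$$
- *Let $\nu_0,\nu_1$ be the Dirac masses at the two constant configurations of $\{0,1\}^{\mathbb Z^d}$. For every $\varepsilon>0$, there is an admissible $\{0,1\}$-valued field with $g=0$ such that*
$$s^{(3)}(\nu_0),\ s^{(3)}(\nu_1)\le-\log2+\varepsilon,\qquad s^{(3)}\big(t\nu_0+(1-t)\nu_1\big)\ge-\max(t,1-t)\log2-\varepsilon.$$

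**Proof:** Let $f$ be local, normalized so that $p(f)=0$. Put $T_V=\sum_{z\in V}f(\sigma(z+\cdot))$ and $f_m=m^{-d}T_{\Lambda(m)}^+$. Then $f_m$ is local and nonnegative, and $\int f_m\,d\nu\ge\int f\,d\nu$. Hence
$$s^{(3)}\big(t\nu+(1-t)\nu'\big)\le p(f_m)-t\int f\,d\nu.$$
By symmetry and optimization over $f$, it is enough to show that $\limsup_mp(f_m)\le0$.

Cut $\Lambda(mN)$ into $N^d$ boxes $Q$ of side $m$. The sum of the translates of $f_m$ over $\Lambda(mN)$ is the average, over $y\in\Lambda(m)$, of $\sum_QT^+_{y+Q}$. By Jensen's inequality and stationarity, its exponential moment is at most
$$\mathbb E\exp\sum_QT_Q^+\le\sum_V\mathbb E\,e^{T_V},$$
where $V$ runs over the $2^{N^d}$ unions of boxes $Q$.

Apply Proposition 4.1.1 with $\beta=-\delta<0$ and $W=\Lambda(mN)\setminus V$. Since $|\partial W|\le2dm^{d-1}N^d$,
$$\log\mathbb E\,e^{T_V}\le\log\mathbb E\,e^{T_{\Lambda(mN)}}+(\delta+2dC/m)(mN)^d,$$
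where $C$ does not depend on $m$, $N$ or $V$. Thus $p(f_m)\le m^{-d}\log2+\delta+2dC/m$. Letting $m\to\infty$, then $\delta\to0$, proves the first point.

For the second point, let $\rho$ be the fair coin. On $\Lambda(n)$, let $a_n(z)=0$ if $z_1<tn$, and $a_n(z)=1$ otherwise. The numbers $-p_\rho(\lambda)$ and $\lambda-p_\rho(\lambda)$ are at most $\log2$, and they are never both positive. So (8) holds with $\kappa=\max(t,1-t)\log2+\varepsilon/2$. Apply Proposition 5.3.1 with $\varepsilon/2$.

The bounds at $\nu_0$ and $\nu_1$ follow by testing with $f=\lambda\sigma(0)$. Restricting the expectation to $\{\sigma_{\Lambda(n)}=a_n\}$ gives, for every local $f$,
$$p(f)\ge t\int f\,d\nu_0+(1-t)\int f\,d\nu_1-\kappa-\varepsilon/2.$$
This is the bound at the mixture. ∎

**Remark:** In this example, Chebyshev's inequality shows that each constant pattern on $\Lambda(n)$ has probability at most $e^{-(\log2-\varepsilon+o(1))n^d}$. The relative entropy per site of $t\nu_0+(1-t)\nu_1$ with respect to the field therefore has lower limit at least $\log2-\varepsilon$. For small $\varepsilon$, the function $-s^{(3)}$ is neither affine nor equal to the specific relative entropy. For $d=1$, the field satisfies the hypothesis (SLD) of [CJPS19], because $g=0$.
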